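# Multi-Level Sampling of Intersecting Structures: The Exact Asymptotic Gain over One Grab

Claude

*Autonomous unpublished manuscript*

**Abstract**—The SWIFT method of Jaberi, Pensky, and Foroosh chooses the size of one uniform sample so that every structure holding a fraction $1/C$ of the data receives $\varepsilon$ points, where $\varepsilon$ is its number of degrees of freedom. Its analysis treats the structures as disjoint, and leaves multi-level sampling open. We determine how much such sampling can save when the structures are hyperplanes in $\mathbb R^\varepsilon$ that may share points. For fixed $\varepsilon\ge2$, fixed confidence, and $C\to\infty$, the optimal sample size in the worst case over finite populations is $(\varepsilon-1+1/\Lambda+o(1))\,C\ln C$. Here the sampler may adapt with full knowledge of the data, and the fixed number $\Lambda\in[1,\infty]$ limits how far it can raise the probability of a point above uniform. One grab therefore needs asymptotically $\varepsilon C\ln C$ points, and no selection rule saves more than a fraction $1/\varepsilon+o(1)$ of them. The main step is the construction of a population in which every subset that meets all structures has at least $(\varepsilon-1-o(1))\,C\ln C$ points. For lines in the plane, the best earlier lower bound known to us has order $C\sqrt{\ln C/\ln\ln C}$.

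**Index Terms**—Sample size, multi-level sampling, multi-structure estimation, lower bounds, epsilon-nets

## 1 Introduction

Many methods for fitting multiple structures first reduce the data to a small subset and then form hypotheses from that subset alone. A structure that receives too few points is lost, while every additional point increases the number of hypotheses. The size of the subset is therefore the central design parameter.

Jaberi, Pensky, and Foroosh [1] computed this size for a single uniform grab. Their method, SWIFT, takes as its worst case a population of $N$ points split into $C$ disjoint classes of equal size. Its sample size has order $C\ln C$, although $\varepsilon C$ well-chosen points would serve all the classes. This gap suggests that better sampling rules could save a large factor, and [1] closes by proposing multi-level sampling for further study.

Geometric structures, however, intersect. A point can be an inlier of many lines, and far more than $C$ lines can each hold $N/C$ points. We therefore consider the following question:

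"*If structures may share points, how many points must be selected so that each structure with at least $N/C$ inliers receives $\varepsilon$ of them, and how much can further levels of sampling save?*"

We answer it to first order for hyperplanes, with $\varepsilon$ fixed and $C$ large. The answer has four consequences in the worst case: (i) one grab needs $\varepsilon$ times the sample size of the disjoint model; (ii) a second level, chosen with knowledge of the data, can save up to $C\ln C$ points; (iii) further levels save nothing more to first order; (iv) the remaining $(\varepsilon-1)C\ln C$ points are needed even if the subset is chosen by exhaustive search.

Section 2 reviews earlier work. Section 3 states the bounds and describes the constructions. Section 4 compares the bounds with SWIFT, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the Appendix.

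## 2 Related Work

*Disjoint Structures.* Collecting $\varepsilon$ points from each of $C$ equally likely classes is the double Dixie cup problem. For fixed $\varepsilon$ it takes $(1+o(1))C\ln C$ independent draws [2]. SWIFT [1] provides computable bounds for finite populations. Sampling has also been used to list all rich lines of a planar set [3], without regard to the optimal constant.

*Intersecting Structures.* A subset that meets every structure with at least $N/C$ points is a $1/C$-net [4]. For set systems of VC-dimension $d\ge2$, Komlós, Pach, and Woeginger [5] placed the worst-case coefficient of $C\ln C$ between $d-2+2/(d+2)$ and $d$. Their upper bound uses a uniform sample, and our upper bound for one grab is essentially theirs. Their lower bound uses abstract random sets. For half-spaces in dimension at least four, the order $C\ln C$ is necessary [6], [7].

Lines have been harder. Alon [8] proved the first superlinear lower bound. Balogh and Solymosi [9] obtained $C(\ln C)^{1/3-o(1)}$, and Balogh and Samotij [10] obtained order $C\sqrt{\ln C/\ln\ln C}$. These papers leave open whether order $C\ln C$ is necessary. We prove that it is, and find the leading constant for hyperplanes in every fixed dimension.

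*Sources of the Technique.* Our population is a random subset of a grid, as in [9], [10]. Excluding configurations by giving them short descriptions is the idea behind the container method [11], [12], although we use no container theorem. We also use multiplicative weight updates [13], an alternating-sign estimator of the Good–Toulmin type [14], and a recovery step resembling majority-logic decoding [15]. The upper bound uses the standard device of sampling and then repairing, with nondegenerate flats as in [16].

## 3 Bounds on the Sample Size

### 3.1 Definitions and Notations

Fix an integer $\varepsilon\ge2$, and let $C$ be a large integer. A *population* is a finite set $P\subset\mathbb R^\varepsilon$ of $N$ points. A *structure* is a hyperplane containing at least $\theta=\max(\varepsilon,N/C)$ of them. A sample *succeeds* if it contains at least $\varepsilon$ points of every structure.

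A sampler draws points one at a time without replacement. It may use the entire population and all previous draws. It is *$\Lambda$-bounded* if, after any $t$ draws, each remaining point has conditional probability at most $\Lambda/(N-t)$ of being drawn next. Thus $\Lambda=1$ is one uniform grab, and $\Lambda=\infty$ permits any selection rule. For instance, a scheme that discards explained points and samples uniformly from the rest is $\Lambda$-bounded while the rest forms at least a fraction $1/\Lambda$ of the undrawn points.

Let $r_\Lambda(C)$ be the least $r$ such that, for every population, some $\Lambda$-bounded sampler drawing $\min(r,N)$ points succeeds with probability at least $1-\delta$.

**Theorem 1.** *Fix $\varepsilon\ge2$, $\delta\in(0,1)$, and $\Lambda\in[1,\infty]$. As $C\to\infty$,*

$$r_\Lambda(C)=\Big(\varepsilon-1+\frac1\Lambda+o(1)\Big)\,C\ln C. \tag{1}$$

*Two levels of sampling attain this size.*

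Throughout, $\ell=\ln C$, $[m]=\{1,\dots,m\}$, and $\gamma\in(0,1/4)$ is fixed. We write $A\lesssim B$ for $A\le C^{o(1)}B$. Asymptotic estimates may depend on $\varepsilon,\gamma,\delta,\Lambda$ and are uniform in everything else.

### 3.2 Lower Bound

#### 3.2.1 The Population

Set $\eta=\ell^{-1/4}$ and

$$k=\lceil \exp(\ell^{0.9})\rceil,\quad M=\lfloor C/k^\varepsilon\rfloor,\quad D=M^{\varepsilon-1},\quad Q=\lfloor(1-3\eta)C\rfloor,\quad H=\lfloor(1-2\eta)C\rfloor .$$

Then $k\lesssim1$ and $\ln D=(\varepsilon-1-o(1))\ell$. Let $V=[k]\times[H]$. A *curve* is the graph over $[k]$ of a polynomial

$$f(x)=a_0+a_1x+\dots+a_{\varepsilon-1}x^{\varepsilon-1},\qquad a_0\in[Q],\quad a_1,\dots,a_{\varepsilon-1}\in[M].$$

Since $f(x)\le Q+\varepsilon C/k\le H$, each of the $QD$ curves is a $k$-point subset of $V$. By interpolation, after fixing $a_i,\dots,a_{\varepsilon-1}$,

$$\text{any $i$ points lie on at most $M^{\varepsilon-i}$ curves}\qquad(1\le i\le\varepsilon). \tag{2}$$

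Embed $V$ in $\mathbb R^\varepsilon$ by $(x,y)\mapsto(x,x^2,\dots,x^{\varepsilon-1},y)$. Each curve becomes the intersection of $V$ with a hyperplane, and any $\varepsilon$ of its points determine that hyperplane. Form $P$ by keeping each point of $V$ independently with probability $p=\ell^2/k$.

**Theorem 2.** *Fix $\varepsilon\ge2$ and $\gamma\in(0,1/4)$. With probability $1-o(1)$:*

*(i) $N=(1+o(1))C\ell^2$, and every curve contains $(1+o(1))\ell^2$ points of $P$ and defines a structure;*

*(ii) every $S\subseteq P$ that meets all curves has $|S|\ge(\varepsilon-1-2\gamma)\,C\ln C$.*

A column of $V$ meets all curves with fewer than $C$ points, so the thinning is essential. A column is also redundant: if some of its points are erased, the others reveal where they were. We show that this redundancy is unavoidable in any set that meets all curves too cheaply, and that a random population contains no such set.

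#### 3.2.2 Pricing a Sample

For $S\subseteq V$ and $L\ge0$, define the packing number

$$\nu(S,L)=\max\Big\{\sum_f u_f:\ 0\le u_f\le \frac{e^L}{D},\ \ u_f=0\text{ if }f\cap S\ne\emptyset,\ \ \sum_{f\ni v}u_f\le1\ \ \forall v\in V\Big\}. \tag{3}$$

Summing the point constraints gives $\nu(S,L)\le C$. If $S$ meets all curves, then $\nu(S,L)=0$.

We gradually restore the weight of the curves that $S$ meets, and raise prices on points to keep the loads bounded. Put

$$\tau=\ell^{-1.1},\qquad \sigma=\ell^{-0.2},\qquad h=k^{-2},\qquad \alpha=\gamma4^{-\varepsilon},\qquad b_i=C^{-\alpha(4^{i-1}-1)} .$$

Thus $1=b_1\ge\dots\ge b_\varepsilon\ge C^{-\gamma}$ and $b_{i+1}=b_i^4C^{-3\alpha}$. Let $\xi$ be the minimum of $2\sigma$ and an exponential variable of mean $\tau$. For $0\le t\le L+1$, let

$$s_t=\min\{1,\ \xi+(t-L)_+\},\qquad \varphi_t(j)=e^{\min(t,L)}\,\mathbb E\,s_t^{\,j}. \tag{4}$$

Fix a grid $0=t_0<\dots<t_m=L+1$ that contains $L$, has mesh at most $\tau h/(2k)$, and has $m\le 2k(L+1)/(\tau h)+2$.

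Algorithm 1 maintains prices $\pi_v\ge0$, a set of live curves, and a current function $\varphi$. Write $\pi(f)=\sum_{v\in f}\pi_v$. Set $c_f=e^{-\pi(f)}/D$ for live curves and $c_f=0$ for deleted ones. Define

$$w_f=c_f\,\varphi(|f\cap S|),\qquad w(T)=\sum_{f\supseteq T}w_f,\qquad g(T)=\sum_{f\supseteq T}c_f\,\varphi\big(|(f\setminus T)\cap S|\big). \tag{5}$$

Here $w(T)$ is the load on $T$, and $g(T)$ is the load computed as if no point of $T$ belonged to $S$.

The thresholds in the algorithm are chosen as follows. Put $\rho_i=b_iC^{-\alpha}$, and take $\lfloor h/(2\rho_i)\rfloor$ consecutive half-open windows of length $2\rho_i$, starting at $1$. Then $\lambda_i\in(1,1+h)$ is the midpoint of the first window that contains the fewest values $g(T)/b_i$ with $|T|=i$, counted with multiplicity.

---

**Algorithm 1.** Pricing Run

**Input:** $Z\subseteq S\subseteq V$ and $L$

Set $\pi:=0$ and $\varphi:=\varphi_0$. Delete all curves that meet $Z$.

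**for** $t=t_1,\dots,t_m$ **do**

- (a) Set $\varphi:=\varphi_t$.
- (b) For $1\le i<\varepsilon$, choose $\lambda_i$, and call an $i$-point set $T$ *heavy* if $g(T)>\lambda_ib_i$.
- (c) Add $h$ to the price of each heavy point. Delete each curve containing a heavy set of two or more points.

**return** $X=\{v:\pi_v>1/\ell\}$

---

In the next two lemmas, $n$ and $L$ satisfy

$$C\le n\le\varepsilon C\ell,\qquad 0\le L\le\ln D-\gamma\ell. \tag{6}$$

In particular, $m\lesssim1$ and $e^L/D\le b_\varepsilon$.

**Lemma 1.** *Let $|S|\le n$. The output $X$ is disjoint from $Z$, and $|X|\le C\ell^3$. If $|X\cap S|\le n/\ell^2$, then for $0\le L'\le\min(L,\sqrt\ell)$,*

$$(L-L')\,\nu(Z,L')\le L\,\nu(S,L)+|S|+O(C+n\ell^{-0.1}). \tag{7}$$

#### 3.2.3 Removing the Expensive Points

Start with $Z=\emptyset$ and run Algorithm 1. If $|X\cap S|>n/\ell^2$, add $X\cap S$ to $Z$ and run it afresh. Otherwise stop, and call the final set $Z(S)$. There are at most $\ell^2$ enlargements, and $Z(S)$ satisfies (7).

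The prices can be reconstructed, with a short list of corrections, after a random fraction $\sigma$ of $S$ is erased. They then nearly locate the erased points of $Z(S)$. This leads to the following statement.

**Lemma 2.** *For given $n$ and $L$ satisfying (6), with probability $1-o(1)$ every $S\subseteq P$ with $|S|\le n$ has $|Z(S)|\le n\ell^{-0.6}$.*

Two applications of these lemmas reduce $S$ to a set of $o(C)$ points and prove Theorem 2.

### 3.3 Upper Bound

Appendix E shows that, when $N\ge C\ell$, there are at most $C^{\varepsilon+o(1)}$ subsets of $P$, called *cores*, such that each has $(1+o(1))N/C$ points and every structure contains one. Algorithm 2 serves most cores in its first level and concentrates on the rest in its second.

---

**Algorithm 2.** Two-Level Sampling

**Input:** $P$, $C$, $\gamma$, and $\Lambda<\infty$

1. Set $r_1:=\lceil(\varepsilon-1+\gamma)C\ell\rceil$ and $r_2:=\lceil C\ell/\Lambda\rceil$. If $N\le r_1+r_2$, return $P$.
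2. Grab $r_1$ points uniformly. Call a core *deficient* if it received fewer than $\varepsilon$ points.
3. Choose a set $B$ of $\lceil r_2+(N-r_1-r_2)/\Lambda\rceil$ undrawn points, including all undrawn points of deficient cores if they fit.
4. Grab $r_2$ points uniformly from $B$, and return both grabs.

---

For $\Lambda=1$, the set $B$ contains every undrawn point, so the two levels form a single uniform grab.

**Corollary 1.** *For fixed $d\ge2$, the worst-case size of a smallest $1/C$-net for hyperplanes in $\mathbb R^d$ is $(d-1+o(1))\,C\ln C$ as $C\to\infty$. The lower bound is attained by a set system of VC-dimension at most $d$.*

The second statement raises the lower coefficient of [5] from $d-2+2/(d+2)$ to $d-1$.

## 4 Comparison with SWIFT

Table 1 lists the leading terms of the worst-case sample sizes.

**TABLE 1. Sample Size for Fixed $\varepsilon$ and $\delta$ as $C\to\infty$**

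| Structures | One grab | Best subset |
|---|---|---|
| Disjoint classes | $C\ln C$ | $\varepsilon C$ |
| Lines in $\mathbb R^2$ | $2C\ln C$ | $C\ln C$ |
| Planes in $\mathbb R^3$ | $3C\ln C$ | $2C\ln C$ |
| Hyperplanes in $\mathbb R^\varepsilon$ | $\varepsilon C\ln C$ | $(\varepsilon-1)C\ln C$ |

The theorems of [1] concern disjoint classes, and our results show that this assumption cannot be dropped. For example, Theorem 3 of [1] prescribes $\frac{14}3C\ln(C/\delta)+2C(\varepsilon-1)$ points. On our population, a uniform sample of that size fails with probability tending to one when $\varepsilon\ge5$. When $\varepsilon\ge6$ and $C$ is large, every subset of that size misses some structure entirely.

## 5 Application Examples

*Polynomial Curves.* Theorem 1 also holds for graphs of polynomials with $\varepsilon$ coefficients in the plane. The lower bound is constructed in that setting, and the upper bound follows from the embedding in Section 3.2.1.

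*Subspace Clustering.* Appending a coordinate equal to one turns our structures into $\varepsilon$-dimensional linear subspaces of $\mathbb R^{\varepsilon+1}$. The lower bounds therefore apply to selecting a subset that represents every such subspace holding a fraction $1/C$ of the data.

*Inlier Tolerances.* The lower bounds persist for any fixed distance tolerance. Scale the population until no point outside a constructed hyperplane lies within that tolerance of it.

## 6 Discussion and Conclusion

Intersections make one-grab sampling more expensive, but they also bring it close to the best possible rule. For disjoint classes, knowledge of the data saves a factor of order $\ln C$. For hyperplanes, its worst-case saving is a factor tending to $\varepsilon/(\varepsilon-1)$.

The results have three limitations. First, they are asymptotic with slowly decaying errors, and do not prescribe sample sizes for small $C$. Second, they concern the requirement that every structure be represented. Our population has $C^{\varepsilon-o(1)}$ constructed structures on about $C\ln^2C$ points, and finding only enough structures to explain the data may be cheaper. Third, we count sampled points and not running time. Algorithm 2 shows that the lower bound is exact, but it needs to know the cores.

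## Appendix

### A. Proof of Lemma 1

*The schedule.* Let $\beta=\Pr(\xi=2\sigma)=\exp(-2\ell^{0.9})$, so that $1/\beta\lesssim1$. We have $s_t\le1$, $\mathbb Es_t\ge\mathbb E\xi=\tau(1-\beta)\ge\tau/2$, and $\mathbb Es_t^j\ge\mathbb Es_t\,\mathbb Es_t^{j-1}$. Hence, for $j\ge1$,

$$\tfrac\tau2\,\varphi_t(j-1)\le\varphi_t(j)\le\varphi_t(j-1). \tag{8}$$

Since $\xi$ has density $e^{-x/\tau}/\tau$ on $(0,2\sigma)$,

$$\mathbb E\xi^j=\int_0^{2\sigma}jx^{j-1}e^{-x/\tau}\,dx\le\tau j\,\mathbb E\xi^{j-1}\qquad(j\ge1).$$

The function $\varphi_t(j)$ is Lipschitz and nondecreasing in $t$, and almost everywhere

$$\partial_t\varphi_t(j)\le\begin{cases}\mathbf 1_{j=0}\,\varphi_t(0)+\tau j\,\varphi_t(j-1),&t<L,\\ j\,\varphi_t(j-1),&t>L.\end{cases} \tag{9}$$

Terms with the factor $j$ are zero when $j=0$. By (8) and (9), $\partial_t\ln\varphi_t(j)\le2k/\tau$ for $j\le k$. Step (a) therefore multiplies each $\varphi(j)$ by at most $e^h$. Also $\varphi_0\le1$, $\varphi_t\le e^L$, and $\varphi_{L+1}\equiv e^L$.

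*The loads.* By (8),

$$w(T)\le g(T)\le(2/\tau)^{|T|}w(T), \tag{10}$$

and $w(v)=g(v)$ for $v\notin S$. Initially (2) gives $g(T)\le M^{1-|T|}\le b_{|T|}$.

Suppose that $g(T)\le e^hb_{|T|}$ before an iteration. After (a), it is at most $e^{2h}b_{|T|}$. Step (c) restores the former bound: sets that are not heavy already satisfy it, heavy points lose a factor of at least $e^h$, and larger heavy sets lose all their curves. Consequently, at all times,

$$g(T)\le e^{2h}b_{|T|}\quad(1\le|T|<\varepsilon),\qquad W:=\sum_fw_f=\frac1k\sum_vw(v)\le2C. \tag{11}$$

Moreover, $g(v)\le e^{L-\pi_v}$ by (2), and a heavy point has $g(v)>1$. Hence $\pi_v\le L+h$. Points of $Z$ have $g(v)=0$, so $X\cap Z=\emptyset$.

*Increase of $W$.* Write $j_f=|f\cap S|$. After step (a),

$$\sum_fc_f\,j_f\,\varphi(j_f-1)=\sum_{v\in S}g(v)\le e^{2h}|S|,\qquad \sum_{f:\,j_f=0}w_f\le e^{2h}\nu(S,L).$$

The second inequality holds because $e^{-2h}w$, restricted to curves avoiding $S$, is feasible in (3). Integrate (9) over each grid interval, bounding $\varphi_t$ by its value at the right endpoint. The initial value of $W$ plus all its increases is then at most

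$$I:=C+e^{2h}\big(L\,\nu(S,L)+(1+\tau L)|S|\big)=O(C\ell).$$

Since $W\ge0$, the decreases in step (c) also total at most $I$.

*Decrease of $W$.* Let $A$ be the set of heavy points in one iteration. Since $kh=1/k$, step (c) lowers $W$ by at least

$$\sum_fw_f\big(1-e^{-h|f\cap A|}\big)\ge\Big(1-\frac1k\Big)h\sum_{v\in A}w(v)\ge\Big(1-\frac1k\Big)h\,|A\setminus S|.$$

Summing over the iterations gives

$$\sum_{v\notin S}\pi_v\le I/(1-1/k). \tag{12}$$

Thus $|X|\le|S|+O(C\ell^2)\le C\ell^3$.

Step (c) also lowers $W$ by at least $k^{-\varepsilon}\sum_T w(T)$, summed over the heavy sets of two or more points, because a curve contains at most $k^\varepsilon$ of them. By (10), each has $w(T)\ge(\tau/2)^\varepsilon C^{-\gamma}$. There are therefore $\lesssim C^{1+\gamma}$ such sets in the whole run. Each lies on at most $D/M$ curves, so step (c) deletes $\lesssim C^\gamma D$ curves in total.

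*Conclusion.* If $|X\cap S|\le n/\ell^2$, then

$$\sum_{v\in S}\pi_v\le n/\ell+(L+h)n/\ell^2=O(n/\ell).$$

Together with (12) and $\tau L\le\varepsilon\ell^{-0.1}$, this gives

$$\sum_v\pi_v\le L\,\nu(S,L)+|S|+O(C+n\ell^{-0.1}). \tag{13}$$

Let $u$ attain $\nu(Z,L')$. Its weight on deleted curves is $\lesssim C^\gamma$, since it vanishes on curves meeting $Z$ and $e^{L'}\lesssim1$. For a live curve, the inequality $x\le e^x$ gives

$$L-L'\le\pi(f)+e^{L-L'-\pi(f)}.$$

Multiply by $u_f\le e^{L'}/D$ and sum. At the end of the run $w_f=e^{L-\pi(f)}/D$ for live curves, so

$$(L-L')\sum_{f\text{ live}}u_f\le\sum_v\pi_v+W.$$

Now (11) and (13) give (7). ∎

### B. Proof of Lemma 2

Fix $S\subseteq V$ with $|S|\le n$. All runs defining $Z(S)$ are deterministic functions of $S$ and do not involve $P$. Form $R\subseteq S$ by erasing each point independently with probability $\sigma$. Until the last part of the proof, only $R$ is random.

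*Estimating the loads.* Consider step (b) at time $t$ of one run. Put $z(s)=(s-\sigma)/(1-\sigma)$ and

$$\hat g(T)=\varphi_t(0)\sum_{f\supseteq T}c_f\ \mathbb E_\xi\Big[z(s_t)^{|(f\setminus T)\cap R|}\Big]. \tag{14}$$

Since $\sigma+(1-\sigma)z(s)=s$, this is an unbiased estimate of $g(T)$. It can be computed from $R$ and the current coefficients $c_f$.

Let $\bar s\ge2\sigma$ be the largest value of $s_t$. It has probability at least $\beta$, so

$$c_f\varphi_t(0)\,\bar s^{\,j_f}\le w_f/\beta,\qquad c_f\varphi_t(0)\le e^L/D\le b_\varepsilon. \tag{15}$$

By Jensen's inequality, it suffices to bound the variance of (14) with $s_t$ replaced by an arbitrary fixed $s\in[0,\bar s]$. Write $z=z(s)$. Each point of $S$ contributes an independent factor with mean $s\le\bar s$ and second moment $\sigma+(1-\sigma)z^2$. This moment is at most $s$ if $s\ge\sigma$, and at most $2\sigma$ otherwise. In either case it is at most $\bar s$.

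The means are nonnegative. Hence the covariance of the powers of $z$ belonging to $f,f'\supseteq T$ is at most

$$\bar s^{\,|((f\cup f')\setminus T)\cap S|},$$

and it is zero if $f\cap f'=T$. The exponent is at least $j_f-\varepsilon$ when $f=f'$. It is at least $j_f+j_{f'}-2\varepsilon$ otherwise, because distinct curves share fewer than $\varepsilon$ points. Using (15) and $\beta^{-2}\bar s^{-2\varepsilon}\lesssim1$, we obtain for $|T|=i<\varepsilon$

$$\operatorname{Var}\hat g(T)\lesssim b_\varepsilon w(T)+\sum_{f\supseteq T}w_f\sum_{v\in f\setminus T}\ \sum_{\substack{f'\ne f\\ f'\supseteq T\cup\{v\}}}w_{f'}\lesssim b_{i+1}\,w(T). \tag{16}$$

Indeed, the innermost sum is empty if $i=\varepsilon-1$, and is at most $2b_{i+1}$ otherwise, by (10) and (11).

*Counting errors.* Call $T$ an *error* if the tests $\hat g(T)>\lambda_ib_i$ and $g(T)>\lambda_ib_i$ disagree. By (10) and (11),

$$\sum_{|T|=i}w(T)\le k^iW\lesssim C,\qquad \sum_{|T|=i}g(T)\lesssim C.$$

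Thus $\lesssim C/b_i$ sets have $g(T)\ge b_i$. The chosen window therefore contains the values of $\lesssim\rho_iC/b_i=C^{1-\alpha}$ sets.

Any other error requires $|\hat g(T)-g(T)|\ge\rho_ib_i$. By (16) and Chebyshev's inequality, the expected number of these is

$$\lesssim \frac{b_{i+1}C}{(\rho_ib_i)^2}=C^{1-\alpha}.$$

There are $\lesssim1$ iterations in all runs together. With probability $1-o(1)$, their total number of errors is therefore at most $C^{1-\alpha/2}$.

*A certificate.* Suppose that $|Z(S)|>n\ell^{-0.6}$. Then $|Z(S)\setminus R|$ is binomial with mean greater than $n\ell^{-0.8}$. We can thus fix an $R$ that gives at most $C^{1-\alpha/2}$ errors and satisfies

$$|Z(S)\setminus R|\ge\tfrac12n\ell^{-0.8}. \tag{17}$$

Let $X_1,\dots,X_q$, with $q\le\ell^2$, be the outputs of the runs that enlarge $Z$. Put $Y_a=(X_a\cap S)\setminus R$. By Lemma 1, the sets $R,Y_1,\dots,Y_q$ are disjoint, and the $Y_a$ partition $Z(S)\setminus R$.

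Let the *record* consist of $q$, all thresholds, and all errors, labelled by run and iteration. It has $\lesssim C^{1-\alpha/2}$ entries with $C^{O(1)}$ possibilities each. Hence there are at most $e^C$ possible records.

The set $X_a$ is determined by $R$, the record, and $Y_1,\dots,Y_{a-1}$. To see this, use induction on $a$. Run $a$ starts from the known set

$$Z=\bigcup_{a'<a}\big((X_{a'}\cap R)\cup Y_{a'}\big).$$

In each iteration, compute (14), apply the recorded thresholds, and correct the recorded errors. This recovers the true heavy sets, and hence the true prices and live curves for the next iteration.

*The union bound.* Call $(R,\text{record},Y_1,\dots,Y_q)$ a *certificate* if it meets the following conditions:

- $|R|\le n$, and the sets $R,Y_1,\dots,Y_q$ are disjoint;
- the sets $X_a$ produced by the above reconstruction satisfy $|X_a|\le C\ell^3$ and $Y_a\subseteq X_a$;
- $\sum_a|Y_a|\ge\frac12n\ell^{-0.8}$.

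This definition involves neither $S$ nor $P$. If the conclusion of the lemma fails, then $P$ contains $R\cup\bigcup_aY_a$ for some certificate. For a given certificate, this has probability

$$p^{|R|+\sum_a|Y_a|}\le p^{|R|}\ p^{n\ell^{-0.8}/4}\ \prod_a p^{|Y_a|/2}.$$

Fix $R$ and the record, and sum over $Y_q,\dots,Y_1$ in that order. Each sum contributes at most $(1+\sqrt p)^{C\ell^3}$, and together they contribute at most $\exp(\sqrt p\,C\ell^5)\le e^C$. Next, $p|V|\le n\ell^2$ gives

$$\sum_{|R|\le n}p^{|R|}\le\sum_{i\le n}\frac{(n\ell^2)^i}{i!}\le(e\ell^2)^n.$$

Finally, $\ln(1/p)\ge\ell^{0.9}-2\ln\ell$. Since $n\ge C$, the failure probability is at most

$$e^{2C}\,(e\ell^2)^n\exp(-n\ell^{0.1}/5)=o(1).\qquad∎$$

### C. Proof of Theorem 2

By the Chernoff bound, a given curve has between $(1-\eta)\ell^2$ and $(1+\eta)\ell^2$ points of $P$, except with probability $2\exp(-\ell^{3/2}/3)$. There are at most $C^\varepsilon$ curves, so this holds for all of them with probability $1-o(1)$. Likewise, $N$ lies between $(1-\eta)\ell^2H$ and $(1+\eta)\ell^2H$. Then

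$$N/C\le(1+\eta)(1-2\eta)\ell^2\le(1-\eta)\ell^2,$$

which proves (i).

For (ii), work on the event that Lemma 2 holds for both

$$(n_1,L_1)=(\varepsilon C\ell,\ \ln D-\gamma\ell),\qquad (n_2,L_2)=(\varepsilon C\ell^{0.4},\ \sqrt\ell).$$

Let $S\subseteq P$ meet all curves. We may assume that $|S|\le n_1$. Since $\nu(S,L_1)=0$, the two lemmas give $Z_1\subseteq S$ with $|Z_1|\le n_2$ and

$$(L_1-\sqrt\ell)\,\nu(Z_1,\sqrt\ell)\le|S|+O(C\ell^{0.9}). \tag{18}$$

Apply them again to $Z_1$, with $(n_2,L_2)$ and $L'=0$. This gives $Z_2$ with $|Z_2|\le\varepsilon C\ell^{-0.2}$ and

$$\sqrt\ell\,\nu(Z_2,0)\le\sqrt\ell\,\nu(Z_1,\sqrt\ell)+O(C\ell^{0.4}). \tag{19}$$

By (2), giving weight $1/D$ to every curve avoiding $Z_2$ is feasible, and $\nu(Z_2,0)\ge Q-|Z_2|=(1-o(1))C$. By (19), $\nu(Z_1,\sqrt\ell)\ge(1-o(1))C$. Then (18) gives $|S|\ge(\varepsilon-1-\gamma-o(1))C\ell$. ∎

### D. Proof of the Lower Bound in Theorem 1

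Fix a population satisfying Theorem 2. Since $\gamma$ is arbitrary, part (ii) settles the case $\Lambda=\infty$.

For $\Lambda<\infty$, condition on the set $S_1$ of the first $\lfloor(\varepsilon-1-3\gamma)C\ell\rfloor$ draws. Take a maximal family of pairwise disjoint sets $f\cap P$ that avoid $S_1$. Their union, together with $S_1$, meets every curve, so the union has at least $\gamma C\ell$ points. Each member has at most $2\ell^2$ points. We can therefore select $q=\lceil\gamma C/(2\ell)\rceil$ members.

During the first $\varepsilon C\ell$ draws, $(1-o(1))C\ell^2$ points remain undrawn. A draw thus hits any specified member with conditional probability at most $\kappa=(1+o(1))\Lambda/C$, where $q\kappa<1$. When $i$ members remain unhit, the next draw hits one of them with probability at most $i\kappa$, and it cannot hit two.

Up to this time horizon, the number of further draws needed stochastically dominates a sum of independent geometric variables with parameters $\kappa,2\kappa,\dots,q\kappa$. That sum has mean at least $(\ln q)/\kappa=(1-o(1))C\ell/\Lambda$ and variance at most $2/\kappa^2$. By Chebyshev's inequality, a sampler making at most $(\varepsilon-1+1/\Lambda-4\gamma)C\ell$ draws succeeds with probability $o(1)$. ∎

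### E. Proofs of the Upper Bound and Corollary 1

Let $\Lambda<\infty$. We may assume that $N>r_1+r_2$, so $\theta=N/C\ge\ell$. Put $\mu=\lceil(1-1/\ell)^\varepsilon\theta\rceil=(1+o(1))\theta$.

*The cores.* Start with any structure. Whenever the current flat has a proper subflat containing more than a fraction $1-1/\ell$ of its population points, pass to that subflat. After fewer than $\varepsilon$ steps we reach a flat with at least $\mu$ points, of which every proper subflat misses at least $\mu/\ell$.

If this flat has dimension $i$, it is spanned by at least $(\mu/\ell)^{i+1}$ ordered $(i+1)$-tuples from $P$. Each tuple spans only one flat. The number of final flats is therefore at most

$$\sum_{i<\varepsilon}(N\ell/\mu)^{i+1}\lesssim C^\varepsilon.$$

Choose $\mu$ points of $P$ in each as its core.

*A tail bound.* Draw $a$ points uniformly without replacement from $b$ points, of which $\mu'$ are marked. The probability of drawing fewer than $\varepsilon$ marked points is at most

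$$\sum_{i<\varepsilon}\Big(\frac{a\mu'}b\Big)^i\exp\Big(-\frac{(a-i)(\mu'-i)}b\Big). \tag{20}$$

This follows by choosing the $i$ positions of the marked draws and placing them first, by exchangeability.

*The first level.* Here $r_1\mu/N=(\varepsilon-1+\gamma+o(1))\ell$. By (20), the expected number of deficient cores is $\lesssim C^{1-\gamma}$. With probability $1-o(1)$ there are at most $C^{1-\gamma/2}$, and their union has $o(N)$ points.

*The second level.* The definitions give $|B|\le N-r_1$ and $|B|=\Omega(N)$, so the deficient cores fit. Also $|B|\le N/\Lambda+2$, because $r_2\le r_1/\Lambda+1$. For $t<r_2$,

$$|B|-t\ge(N-r_1-t)/\Lambda,$$

so the sampler is $\Lambda$-bounded.

Each deficient core has at least $\mu-\varepsilon$ points in $B$, and $(1-o(1))\ell\le r_2(\mu-\varepsilon)/|B|=O(\ell)$. By (20), it remains deficient with probability $\lesssim1/C$. A union bound shows that Algorithm 2 succeeds with probability $1-o(1)$.

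Letting $\gamma\to0$ proves (1) for finite $\Lambda$. The case $\Lambda=\infty$ follows from $r_\infty(C)\le r_\Lambda(C)$ for every finite $\Lambda$.

For Corollary 1, take $\varepsilon=d$. If $N<dC$, the whole population is a sufficiently small net. Otherwise any successful sample is a net. Theorem 2 gives the lower bound. Finally, shattering $d+1$ points by the sets $f\cap P$ would require two distinct curves to share $d$ points, contrary to (2). ∎
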